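# Nearly optimal localization for the uniform convergence of gradients with general margin losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic bounds on the deviation between empirical and population gradients become smaller as the training margins improve. The known dimension-free bound of this type needs a self-bounding loss and summarizes the margins by the mean squared derivative of the loss. We determine how far such bounds can be improved. We consider margin losses with a locally bounded derivative, and models with bounded outputs, bounded gradients and given worst-case Rademacher complexities. For every such loss and every finitely supported margin distribution, we prove a lower bound on the worst-case width of any distribution-free uniform bound, whichever gradient estimator it uses. The lower bound is the value of a convex program. Evaluated at the training margins, the same program gives an upper bound, and the two match up to a factor $O(\log^3 n)$ at constant confidence, where $n$ is the sample size. For a fixed output range, it follows that the known optimistic rate holds, up to logarithms, exactly for the losses that satisfy a logarithmic relaxation of the self-bounding condition.

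## 1 Introduction

Algorithms for nonconvex learning usually guarantee that the gradient of the empirical risk is small. To transfer this guarantee to the population risk, one controls the deviation between the two gradients uniformly over the parameter space [4, 9]. Localization sharpens this approach by letting the bound vary with the parameter [11, 12].

Lei [8] recently obtained a localized bound that is also dimension-free. Let $\epsilon$ and $\eta$ bound the Rademacher complexities of the model and of its directional derivatives. Let $L_S(\mathbf w)$ be the average of $(\ell')^2$ over the training margins, where $\ell$ is the loss. For a fixed loss satisfying $|\ell''|\le\beta|\ell'|$ and some further conditions, the main result of [8] gives

$$\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|_2=\widetilde O\Big((\epsilon+\eta)\big(L_S^{1/2}(\mathbf w)+\epsilon\big)\Big).\tag{1.1}$$

A central point of [8] is that $L_S$ is a smaller localization function than the training error. This raises two questions. What is the smallest valid localization function? What happens for losses that are not self-bounding, such as the square loss?

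In this paper, we answer both questions up to logarithmic factors, for margin losses and models with bounded outputs and gradients. Our contributions are the following.

- We define a function $\Omega(\mu;\epsilon,\eta)$ of a finitely supported margin distribution $\mu$. For every loss and every $\mu$, we show that every distribution-free uniform bound has worst-case width at least of order $\Omega$. The hard examples are linear models and ReLU networks with four neurons.
- We prove that $\Omega$, evaluated at the training margins, bounds the deviation of gradients up to a factor $O(\log^3n)$ at constant confidence. The derivative of the loss only needs to be bounded on the output range.
- We characterize the losses for which Eq. (1.1) holds on a fixed output range, and compute the optimal rates in examples. The squared hinge loss has the slow rate $n^{-1/2}$ even at zero training loss. For linear models with polynomially tailed losses and well separated training data, Eq. (1.1) can be improved by a power of $n$.

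## 2 Related work

### 2.1 Uniform Convergence of Gradients

The work [9] proved dimension-dependent bounds, which were localized around a best parameter in [11, 12]. The work [4] gave dimension-free bounds of order $n^{-1/2}$ for smooth generalized linear models, and a dimension-dependent lower bound for a single ReLU. That lower bound does not track the training margins. The closest work to ours is [8], which does not give a lower bound matching Eq. (1.1).

### 2.2 Optimistic Bounds

For loss values, optimistic bounds based on worst-case Rademacher complexity go back to [10]. For halfspaces and the zero-one loss, the works [5, 7] determined the optimal dependence on the fraction of training points below one given margin, including logarithmic factors. For linear prediction with Gaussian inputs, the work [13] treated general continuous losses through Moreau envelopes. Such envelopes are dual to quadratic optimal transport [2]. Our function $\Omega$ contains a transport term, but we show that transport alone does not suffice in the distribution-free setting. To our knowledge, bounds that nearly match for each loss and each margin distribution were not known.

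## 3 Problem Setting

### 3.1 Background

Let $S=(\mathbf z_1,\ldots,\mathbf z_n)$ be drawn independently from a distribution $\mathbb P$ on $\mathcal X\times\{\pm1\}$. A *model* consists of an input space $\mathcal X$, a parameter set $\mathcal W\subseteq\mathbb R^d$ and a prediction function $\Psi(\mathbf w;\mathbf x)$. The *margin* of $\mathbf w$ on $\mathbf z=(\mathbf x,y)$ is $y\Psi(\mathbf w;\mathbf x)$, and the loss is $f(\mathbf w;\mathbf z)=\ell(y\Psi(\mathbf w;\mathbf x))$. With $\phi:=\ell'$, we have

$$\nabla f(\mathbf w;\mathbf z)=\phi\big(y\Psi(\mathbf w;\mathbf x)\big)\,y\nabla\Psi(\mathbf w;\mathbf x).$$

At kinks of $\ell$ or of the ReLU we fix a one-sided derivative. We write $\nabla F_S$ and $\nabla F$ for the empirical average and the expectation of $\nabla f$.

We assume only that $\phi$ is Borel and locally bounded. We fix $I=[-b,b]$ with $b>0$ and set $G=\sup_I|\phi|$. Let $\mu_{\mathbf w}$ be the distribution of the margin under $\mathbb P$, and let $\mu_{S,\mathbf w}$ be the empirical distribution of the training margins. We write $L(\mu)=\int\phi^2d\mu$, so that $L_S(\mathbf w)=L(\mu_{S,\mathbf w})$.

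The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise, and $\widetilde O$ also hides logarithms. We denote by $\delta_a$ the point mass at $a$. Events involving suprema are assumed to be measurable.

**Definition 1 (Band).** A *$\delta$-band* for a model is a pair of measurable maps $\hat g(S,\mathbf w)\in\mathbb R^d$ and $B(S,\mathbf w)\ge0$ such that, for every $\mathbb P$, with probability at least $1-\delta$,

$$\|\hat g(S,\mathbf w)-\nabla F(\mathbf w)\|_2\le B(S,\mathbf w)\quad\text{for all }\mathbf w\in\mathcal W.$$

The model *forces width $t$ at $\mu$* if, for every $0.05$-band, there are $\mathbb P$ and $\mathbf w\in\mathcal W$ with $\mu_{\mathbf w}=\mu$ and $\Pr\{B(S,\mathbf w)\ge t\}\ge1/4$.

A uniform convergence bound is a band with $\hat g=\nabla F_S$. If $B$ depends only on the training margins, as in Eq. (1.1), then its distribution is determined by $\mu_{\mathbf w}$. A forced width then applies to *every* pair $(\mathbb P,\mathbf w)$ with $\mu_{\mathbf w}=\mu$.

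### 3.2 Complexity Measures

For a real-valued class $\mathcal F$ on $\mathcal X$ and independent Rademacher variables $\sigma_i$, let

$$\mathfrak R_n(\mathcal F)=\sup_{\mathbf x_1,\ldots,\mathbf x_n\in\mathcal X}\mathbb E_{\boldsymbol\sigma}\sup_{h\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_ih(\mathbf x_i).$$

As in [8], we consider

$$\mathcal G=\{\Psi(\mathbf w;\cdot):\mathbf w\in\mathcal W\},\qquad\widetilde{\mathcal G}=\{\langle\nabla\Psi(\mathbf w;\cdot),\mathbf v\rangle:\mathbf w\in\mathcal W,\ \|\mathbf v\|_2\le1\}.$$

**Definition 2.** For a given $n$, a *$(b,\epsilon,\eta)$-model* is a model with $|\Psi|\le b$ and $\|\nabla\Psi\|_2\le1$ on $\mathcal W\times\mathcal X$, and

$$\epsilon\ge\max\{\mathfrak R_n(\mathcal G),b/\sqrt n\},\qquad\eta\ge\max\{\mathfrak R_n(\widetilde{\mathcal G}),1/\sqrt n\}.$$

If $0\in\mathcal G$, then repeating one input $n$ times shows that $\sup|\Psi|/\sqrt n\lesssim\mathfrak R_n(\mathcal G)$. In this case the requirement $\epsilon\ge b/\sqrt n$, with $b=\sup|\Psi|$, costs only a constant.

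## 4 Main Results

We first introduce the localization function. Let $\mu$ be a finitely supported distribution on $I$, and let $\epsilon,\eta>0$.

**Definition 3 (Swap plan).** A *swap plan* for $\mu$ is a random triple $(A,A',\Theta)\in I\times I\times[0,1]$ that takes finitely many values and satisfies

$$\mathbb E\Big[\frac{1+\Theta}2\delta_A+\frac{1-\Theta}2\delta_{A'}\Big]=\mu.$$

Its *gain* is $\mathbb E[\Theta|\phi(A)-\phi(A')|]$ and its *cost* is $\mathbb E[\Theta^2(A-A')^2]$. Let $\omega(\mu,\epsilon)$ be the supremum of the gains of plans with cost at most $\epsilon^2$. Define

$$\kappa(\mu,\eta)=\max\Big\{\int\theta|\phi|\,d\mu:\ \theta:I\to[0,1],\ \int\theta^2d\mu\le\eta^2\Big\},$$

$$\Omega(\mu;\epsilon,\eta)=\omega(\mu,\epsilon)+\kappa(\mu,\eta).$$

A swap plan decomposes $\mu$ into two-point distributions with bias $\Theta$. Exchanging the two points changes the mean of $\phi$ by $\Theta|\phi(A)-\phi(A')|$. Plans with $\Theta\equiv1$ are ordinary transport plans starting from $\mu$. The Cauchy–Schwarz inequality gives

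$$\kappa(\mu,\eta)\le\eta\sqrt{L(\mu)}.\tag{4.1}$$

### 4.1 Lower and Upper Bounds

Our first theorem, proved in Section 7.2, limits all possible improvements of Eq. (1.1).

**Theorem 1 (Lower bounds).** *There is a universal $c>0$ such that the following holds for every $\phi$, every $n$ and every finitely supported $\mu$ on $I$. In (a) and (b), the inputs range over the Euclidean unit ball and $R\ge5b$.*

*(a) The linear model $\Psi=\langle\mathbf w,\mathbf x\rangle$ with $\|\mathbf w\|_2\le R$ and $d\ge20n+2$ forces width $c\,\Omega(\mu;R/\sqrt n,1/\sqrt n)$ at $\mu$.*

*(b) The ReLU network $\Psi=\frac12\sum_{j=1}^4(-1)^{j+1}\langle\mathbf w^{(j)},\mathbf x\rangle_+$ with $\|\mathbf w\|_F\le R$ and input dimension $\tilde d\ge3$ forces width $c\,\kappa(\mu,\sqrt{\tilde d/n})$ at $\mu$.*

*(c) For all $\epsilon\ge5b/\sqrt n$ and $\eta\ge1/\sqrt n$, some $(b,\epsilon,\eta)$-model forces width $c\,\Omega(\mu;\epsilon,\eta)$ at $\mu$.*

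The next theorem shows that these examples are extremal up to logarithmic factors. Its proof is in Section 7.3.

**Theorem 2 (Upper bound).** *Consider a $(b,\epsilon,\eta)$-model, any $\mathbb P$ and any $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\mathbf w\in\mathcal W$,*

$$\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|_2\lesssim\log(2n)\big(\log^2(2n)+\log(1/\delta)\big)\,\Omega(\mu_{S,\mathbf w};\epsilon,\eta).$$

Lemma 8 below gives $\mathbb E\,\Omega(\mu_{S,\mathbf w};\epsilon,\eta)\le\Omega(\mu;\epsilon,\eta)$ whenever $\mu_{\mathbf w}=\mu$. The two theorems therefore imply the following.

**Corollary 3 (Optimal width).** *Let $\epsilon\ge5b/\sqrt n$ and $\eta\ge1/\sqrt n$. For every $\phi$ and every finitely supported $\mu$ on $I$,*

$$\Omega(\mu;\epsilon,\eta)\lesssim\sup_{(b,\epsilon,\eta)\text{-models}}\ \inf_{0.05\text{-bands}}\ \sup_{(\mathbb P,\mathbf w):\,\mu_{\mathbf w}=\mu}\mathbb E\,B(S,\mathbf w)\lesssim\log^3(2n)\,\Omega(\mu;\epsilon,\eta).$$

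*The band in Theorem 2 attains the upper bound for all $\mu$ simultaneously.*

**Remark 1.** For the full linear model of radius $R$, Theorem 2 uses the interval $[-R,R]$, whereas Theorem 1(a) uses $[-R/5,R/5]$. If $\mu$ is supported in $[-R/10,R/10]$, the two values of $\omega(\mu,R/\sqrt n)$ differ by at most $200n^{-1}\sup_{[-R,R]}|\phi|$. Indeed, $|A'|>R/5$ forces $\Theta=1$ and $|A-A'|\ge R/10$. This event has probability at most $100/n$, and on it we may replace $A'$ by $A$.

### 4.2 The Role of the Self-bounding Condition

Define the self-bounding constant at scale $t>0$ by

$$\beta(t)=\sup\Big\{\frac{|\phi(a)-\phi(a')|}{t\,(|\phi(a)|+t)}:\ a,a'\in I,\ |a-a'|\le t\Big\}.$$

The following theorem is proved in Section 7.4.

**Theorem 4 (Losses with an optimistic bound).** *Fix $\phi$ and $b\ge1$. The following are equivalent.*

*(i) There are $C,k\ge0$ such that, for all $n,\epsilon,\eta$ and every $(b,\epsilon,\eta)$-model, $\hat g=\nabla F_S$ and $B=C\log^k(2n)(\epsilon+\eta)(L_S^{1/2}+\epsilon)$ form a $0.05$-band.*

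*(ii) There are $C,k\ge0$ such that $\beta(t)\le C\log^k(1/t)$ for all $t\in(0,1/2]$.*

**Remark 2.** If $|\ell''|\le\beta_0|\ell'|$, Grönwall's inequality gives $\beta(t)\le\beta_0e^{\beta_0t}$, so (ii) holds. The work [8] additionally assumes that $|\ell'|$ is maximized at an endpoint of every interval. Theorem 4 does not need this, and so also covers the nonconvex sigmoid loss $1/(1+e^a)$.

### 4.3 Comparisons on Uniform Convergence of Gradients

Table 1 compares the dimension-free bounds. Theorem 2 removes all regularity assumptions on $\ell'$ and is nearly optimal at each margin distribution. The result in [8] remains more refined in two respects. Its complexities are maximized only over points of the sample, and $b$ enters it only through logarithms.

| Reference | Loss | Localization | Bound |
|---|---|---|---|
| [4], linear models | smooth and Lipschitz | none | $\epsilon+n^{-1/2}$ |
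| [8] | self-bounding and Lipschitz | $L_S$ | $(\epsilon+\eta)(L_S^{1/2}+\epsilon)$ |
| Theorems 1 and 2 | $\ell'$ bounded on $I$ | all training margins | $\Omega$, upper and lower |

Table 1: Dimension-free bounds, without logarithmic factors. The first two rows also omit constants that depend on the loss.

## 5 Idea and Novelty of the Proof

The lower bound turns a swap plan into a hypercube of distributions, in the manner of Assouad [1]. We cut the plan into blocks on which $\mathbb E\,\Theta^2$ has mass of order $1/n$. A sample of size $n$ cannot reliably detect whether the bias of a block has been reversed. One coordinate of the parameter exchanges $A$ and $A'$ on each block, and the cost of the plan controls the squared norm of these coordinates. An extra input feature makes all the resulting changes add up in one coordinate of the gradient. The use of a modulus to describe a statistical rate is in the spirit of [3].

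For the upper bound, we combine the $\ell_\infty$-covering argument of [8, 10] with the dual of the swap problem, which generalizes the duality for transport [2]. The difficulty is that the optimal dual function depends on the data, and $\phi$ need not be continuous. We therefore do not cover the loss class. We build nested partitions of a double sample according to the margins, and bound a chi-square statistic on each partition. This event does not involve the loss.

The rest is deterministic. We follow the partitions as long as their cells contain enough training points, and represent each cell by a training point that minimizes the dual function. The bias of a cell then plays the role of $\Theta$. A classical stopping-time argument of Calderón–Zygmund type controls the representatives.

## 6 Applications to Specific Losses

The propositions in this section are proved in Appendix A.

### 6.1 Losses That Are Not Self-bounding

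**Proposition 5.** *Let $0<\epsilon\le1\le b$. For the square loss $(1-a)^2/2$, we have $\omega(\mu,\epsilon)=\epsilon$ for every $\mu$. For $\ell(a)=(1-a)_+^{p+1}/(p+1)$ and $r\in[0,1]$,*

$$\sup_{\mu:\,L(\mu)\le r}\omega(\mu,\epsilon)\asymp\begin{cases}\epsilon^p,&0<p\le1,\\ \epsilon\,r^{\frac{p-1}{2p}}+\epsilon^{\min\{p,2\}},&p>1,\end{cases}$$

*with constants depending on $p$ and $b$.*

For the square loss, no information about the margins can improve the worst-case rate $\epsilon$. This contrasts with its loss values, which have optimistic rates [10]. For the second family, with $\epsilon\asymp n^{-1/2}$ and zero training loss, the optimal rate is $n^{-\min\{p,2\}/2}$ up to logarithms. It is $n^{-1/2}$ for the squared hinge loss and $n^{-1}$ for the cubed hinge loss.

### 6.2 Self-bounding Losses

**Proposition 6.** *Let $\ell(a)=\log(1+e^{-a})$, $0<\epsilon\le1\le M\le b$ and $\rho\in[0,1/2]$. For $\mu=(1-\rho)\delta_M+\rho\delta_{-M}$,*

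$$\omega(\mu,\epsilon)\asymp\epsilon e^{-M}+\frac{\epsilon\sqrt\rho}M+\frac{\epsilon^2}{M^2}.$$

*Plans with $\Theta\equiv1$ and cost at most $\epsilon^2$ have gain $\lesssim\epsilon e^{-M}+\epsilon^2/M^2$.*

The corresponding part of Eq. (1.1) is $\epsilon e^{-M}+\epsilon\sqrt\rho+\epsilon^2$. Its last two terms can thus be divided by $M$ and $M^2$, and no more. The middle term shows that a bound based on transport alone would be false, for example when $\rho=1/2$, $M=\log(1/\epsilon)$ is large and $\eta\ll\epsilon/M$.

**Proposition 7.** *Let $\phi(a)=-\alpha(1+a_+)^{-\alpha-1}$ with $\alpha>0$, which is the derivative of the polynomially tailed loss in [8]. Let $b=R\ge1$ and $\varrho\in(0,1]$. If $\mu$ is supported in $[\varrho R,R]$, then*

$$\Omega(\mu;R/\sqrt n,1/\sqrt n)\le C_{\alpha,\varrho}\big(R^{-\alpha-1}n^{-1/2}+n^{-1}\big).$$

Consider the linear model of radius $R\ge n^{1/(2\alpha+2)}$ on the unit ball. Theorem 2 gives the rate $\widetilde O(1/n)$ for all parameters whose training margins are at least $\varrho R$. On the other hand, $L_S^{1/2}\ge\alpha(1+R)^{-\alpha-1}$ always holds. Hence, for every $R\ge1$, the expression in Eq. (1.1) is at least of order $R^{-\alpha}n^{-1/2}+R^2/n\ge n^{-(\alpha+1)/(\alpha+2)}$.

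## 7 Proofs of the Main Results

### 7.1 Duality

We use the convention $0\cdot\infty=0$.

**Lemma 8.** *The value $\omega(\mu,\epsilon)$ is the minimum of $\lambda\epsilon^2+\int h\,d\mu$ over $\lambda\ge0$ and $h:I\to[0,\infty]$ such that*

$$\theta|\phi(a)-\phi(a')|\le\frac{1+\theta}2h(a)+\frac{1-\theta}2h(a')+\lambda\theta^2(a-a')^2\tag{7.1}$$

*for all $a,a'\in I$ and $\theta\in[0,1]$. The value $\kappa(\mu,\eta)$ is the minimum of $\tilde\lambda\eta^2+\int\tilde h\,d\mu$ over $\tilde\lambda\ge0$ and $\tilde h\ge0$ such that*

$$\theta|\phi(a)|\le\tilde h(a)+\tilde\lambda\theta^2\tag{7.2}$$

*for all $a\in I$ and $\theta\in[0,1]$. Moreover:*

*(a) $\omega(\mu,t\epsilon)\le t^2\omega(\mu,\epsilon)$ and $\kappa(\mu,t\eta)\le t^2\kappa(\mu,\eta)$ for $t\ge1$.*

*(b) If $\hat\mu$ is the empirical distribution of a sample from $\mu$, then $\mathbb E\,\Omega(\hat\mu;\epsilon,\eta)\le\Omega(\mu;\epsilon,\eta)$.*

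*(c) If $\epsilon\ge b/\sqrt n$ and $\eta\ge1/\sqrt n$, then $G\le4n\,\Omega(\mu;\epsilon,\eta)$.*

*Proof.* Averaging Eq. (7.1) over a plan gives $\omega(\mu,\epsilon)\le\lambda\epsilon^2+\int h\,d\mu$.

For the converse, let $T$ be the support of $\mu$. For $(\nu,t)\in[0,\infty)^T\times[0,\infty)$, let $U(\nu,t)$ be the supremum of the gains of unnormalized plans for $\nu$ with cost at most $t$. These are finitely supported nonnegative measures on triples that satisfy the identity in Definition 3 with $\nu$ in place of $\mu$. Plans with $A=A'$ are always feasible, so $0\le U(\nu,t)\le2G\nu(T)$. Plans can be added and rescaled, so $U$ is concave and positively homogeneous.

Let $(h,\lambda)$ be a supergradient of $U$ at the interior point $(\mu,\epsilon^2)$. By homogeneity, $U(\nu,t)\le\int h\,d\nu+\lambda t$ everywhere, with equality at $(\mu,\epsilon^2)$. Since $U\ge0$, both $h$ and $\lambda$ are nonnegative. Set $h=\infty$ outside $T$. Whenever the right side of Eq. (7.1) is finite, that inequality follows by considering the point mass at $(a,a',\theta)$.

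The formula for $\kappa$ is Lagrange duality for a finite-dimensional convex program with a strictly feasible point. Here $\tilde h(a)=\max_{\theta\in[0,1]}(\theta|\phi(a)|-\tilde\lambda\theta^2)$.

The dual constraints do not involve $\mu$, $\epsilon$ or $\eta$. Reusing the minimizers proves (a) and (b).

For (c), fix $a^*\in I$. Take $A\sim\mu$ and $\Theta=1$. Independently of $A$, set $A'=a^*$ with probability $1/(4n)$ and $A'=A$ otherwise. The cost is at most $b^2/n$. For $\kappa$, take $\theta\equiv1/(4n)$. Then $4n\Omega\ge\int(|\phi-\phi(a^*)|+|\phi|)\,d\mu\ge|\phi(a^*)|$. □

### 7.2 Proof of Theorem 1

All our examples have the following form. Let $X$ be a random element with finitely many values. Let $J\in[D]:=\{1,\ldots,D\}$, $\Theta\in[0,1]$ and $V\ge0$ be functions of $X$. For $\tau\in\{\pm1\}^D$, let $\mathbb Q_\tau$ be the distribution of $(X,\xi)$, where $\xi\in\{\pm1\}$ and $\mathbb E[\xi\mid X]=\tau_J\Theta$. Given a map $\mathbf x(X,\xi)\in\mathcal X$ that does not depend on $\tau$, let $\mathbb P_\tau$ be the distribution of $(\mathbf x(X,\xi),1)$. Write $\nabla F_\tau$ for its population gradient.

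**Lemma 9.** *Suppose that $\mathbb E[\Theta^2\mathbb I_{[J=j]}]\le1/(20n)$ for all $j$. Suppose that $\mathbf w_\tau\in\mathcal W$ has margin distribution $\mu$ under $\mathbb P_\tau$, and that for all $\tau,\tau'$*

$$\|\nabla F_\tau(\mathbf w_\tau)-\nabla F_{\tau'}(\mathbf w_\tau)\|_2\ge\sum_{j:\,\tau_j\ne\tau'_j}\mathbb E[V\mathbb I_{[J=j]}].\tag{7.3}$$

*Then the model forces width $\mathbb E[V]/16$ at $\mu$.*

*Proof.* We may assume $\mathbb E V>0$. Draw $\tau$ uniformly and then $\mathcal D\sim\mathbb Q_\tau^n$, which determines $S$. Let $\tau'$ be a conditionally independent copy of $\tau$ given $\mathcal D$. With $m_j=\mathbb E[\tau_j\mid\mathcal D]$, we have $\Pr\{\tau_j\ne\tau'_j\}=(1-\mathbb Em_j^2)/2$.

By Jensen's inequality, conditioning also on the other coordinates of $\tau$ can only increase $\mathbb Em_j^2$. Fix those coordinates, and let $p_\pm$ be the mass functions of $\mathcal D$ when $\tau_j=\pm1$. The resulting second moment is

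$$\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\le2n\,\mathbb E\big[(1-\sqrt{1-\Theta^2})\mathbb I_{[J=j]}\big]\le0.1.$$

Here we used the subadditivity of squared Hellinger distance over products, and $1-\sqrt{1-\theta^2}\le\theta^2$. Hence $\Pr\{\tau_j\ne\tau'_j\}\ge0.45$.

The right side $Z$ of Eq. (7.3) therefore satisfies $Z\le\mathbb EV$ and $\mathbb EZ\ge0.45\,\mathbb EV$. This gives

$$\Pr\{Z\ge\mathbb EV/8\}\ge\frac{0.45-0.125}{0.875}>0.37.$$

The pairs $(S,\tau)$ and $(S,\tau')$ have the same distribution. Thus a $0.05$-band contains both $\nabla F_\tau$ and $\nabla F_{\tau'}$, at all parameters, with probability at least $0.9$. On this event, $2B(S,\mathbf w_\tau)\ge Z$. Consequently, $B(S,\mathbf w_\tau)\ge\mathbb EV/16$ with probability greater than $1/4$. The same then holds for some fixed $\tau$. □

*Proof of Theorem 1.* Let $\mathbf e_0,\mathbf e_1,\ldots,\mathbf e_D,\mathbf e_*$ be orthonormal.

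**Part (a), the term $\omega$.** Set $\bar\epsilon=R/(5\sqrt n)$. Choose a swap plan with cost at most $\bar\epsilon^2$ and gain at least $\omega(\mu,\bar\epsilon)/2$. Let $M=(A+A')/2$ and $\Delta=(A-A')/2$.

List the atoms of the plan in decreasing order of $|\Delta|$. Cut the list into $D\le20n$ consecutive blocks, splitting atoms if necessary. Do this so that the block index $J$ satisfies $\mathbb E[\Theta^2\mathbb I_{[J=j]}]\le1/(20n)$, with equality for $j<D$. Let $r_j$ be the largest value of $|\Delta|$ in block $j$. The ordering gives $r_{j+1}^2\le20n\,\mathbb E[\Theta^2\Delta^2\mathbb I_{[J=j]}]$. Since $r_1\le b$,

$$\sum_{j=1}^Dr_j^2\le b^2+5n\bar\epsilon^2.$$

Take $X=(A,A',\Theta,J)$ and $\varsigma=\operatorname{sgn}(\phi(A)-\phi(A'))$. With $0/0=0$, define

$$\mathbf x=\frac1{\sqrt3}\Big(\frac Mb\mathbf e_0+\xi\frac\Delta{r_J}\mathbf e_J+\varsigma\mathbf e_*\Big),\qquad\mathbf w_\tau=\sqrt3\Big(b\mathbf e_0+\sum_{j=1}^D\tau_jr_j\mathbf e_j\Big).$$

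Then $\|\mathbf x\|_2\le1$ and $\|\mathbf w_\tau\|_2^2\le6b^2+15n\bar\epsilon^2\le R^2$. The margin $M+\xi\tau_J\Delta$ equals $A$ if $\xi=\tau_J$ and $A'$ otherwise. Its distribution under $\mathbb P_\tau$ is therefore $\mu$. Moreover,

$$\langle\nabla F_{\tau'}(\mathbf w_\tau),\mathbf e_*\rangle=\frac1{2\sqrt3}\mathbb E\Big[\varsigma\big(\phi(A)+\phi(A')\big)+\tau_J\tau'_J\Theta|\phi(A)-\phi(A')|\Big].$$

Thus Eq. (7.3) holds with $V=\Theta|\phi(A)-\phi(A')|/\sqrt3$. Lemmas 9 and 8(a) give a forced width of order $\omega(\mu,R/\sqrt n)$.

**Part (a), the term $\kappa$.** In the remaining two constructions, take $X=(A,J)$, where $A\sim\mu$ and $J$ is independent and uniform on $[D]$. Let $\Theta=\theta(A)$, where $\theta$ attains $\kappa(\mu,\sqrt{D/(20n)})$. The first hypothesis of Lemma 9 then holds. Let $\varsigma=\operatorname{sgn}\phi(A)$.

For the linear model, take $D=1$, $\mathbf x=(A\mathbf e_0/b+\xi\varsigma\mathbf e_*)/\sqrt2$ and $\mathbf w_\tau=\sqrt2b\,\mathbf e_0$. The margin is $A$, and Eq. (7.3) holds with $V=\sqrt2\,\Theta|\phi(A)|$. This forces a width of order $\kappa(\mu,1/\sqrt n)$. The larger of the two forced widths proves (a).

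**Part (b).** Take $D=\tilde d-2\ge\tilde d/3$ and $\mathbf x=(A\mathbf e_0/b+\xi\mathbf e_J+\varsigma\mathbf e_*)/\sqrt3$. Set

$$\mathbf w_\tau^{(1)}=-\mathbf w_\tau^{(2)}=2\sqrt3\,b\,\mathbf e_0,\qquad\mathbf w_\tau^{(3)}=\mathbf w_\tau^{(4)}=\frac b{\sqrt{2D}}\sum_{j=1}^D\tau_j\mathbf e_j.$$

Then $\|\mathbf w_\tau\|_F=5b$. The last two neurons cancel, and the margin is $A$. The third neuron is never at its kink. The $\mathbf e_*$-coordinate of its part of $\nabla f$ is $|\phi(A)|\mathbb I_{[\xi=\tau_J]}/(2\sqrt3)$. Hence Eq. (7.3) holds with $V=\Theta|\phi(A)|/(2\sqrt3)$. Lemmas 9 and 8(a) prove (b).

**Part (c).** Restrict each example to the finitely many inputs and parameters used in its construction. Lemma 9 still applies, and now $|\Psi|\le b$ and $\|\nabla\Psi\|_2\le1$.

With $R=\epsilon\sqrt n$, the linear examples satisfy $\mathfrak R_n(\mathcal G)\le\epsilon$ and $\mathfrak R_n(\widetilde{\mathcal G})\le1/\sqrt n$. They prove (c) if $\omega(\mu,\epsilon)\ge\kappa(\mu,\eta)$ or $\eta<3/\sqrt n$.

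Otherwise, use the ReLU example with $D=\lfloor n\eta^2/9\rfloor\ge n\eta^2/18$. Its restricted class $\mathcal G$ is a singleton. Each of the $2^D$ variables $\|\sum_i\sigma_i\nabla\Psi(\mathbf w_\tau;\mathbf x_i)\|_2$ has mean at most $\sqrt n$. By bounded differences, each is sub-Gaussian about its mean with variance proxy $n$. Hence

$$\mathfrak R_n(\widetilde{\mathcal G})\le\frac{1+\sqrt{2D\log2}}{\sqrt n}\le3\sqrt{D/n}\le\eta.$$

This model forces a width of order $\kappa(\mu,\eta)$, which proves (c). □

### 7.3 Proof of Theorem 2

We need three lemmas. Let $\mathcal N_\infty(\gamma,\mathcal F,N)$ be the largest $\ell_\infty$-covering number of $\mathcal F$ on $N$ points, with radius $\gamma$ and centers in $\mathcal F$.

**Lemma 10** ([10]; see [8, Lemma 14])**.** *If $\mathcal F$ takes values in $[-B_0,B_0]$, $\gamma>0$ and $3\mathfrak R_N(\mathcal F)\le\gamma\le B_0$, then*

$$\log\mathcal N_\infty(\gamma,\mathcal F,N)\lesssim1+\frac{N\mathfrak R_N^2(\mathcal F)}{\gamma^2}\log^2\frac{8eB_0^2N}{\gamma^2}.$$

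Suppose that $\mathfrak R_n(\mathcal F)\le\rho$ and that $\mathcal F$ is bounded by $\rho\sqrt n$. Then

$$\log\mathcal N_\infty(\gamma,\mathcal F,2n)\lesssim\frac{n\rho^2}{\gamma^2}\log^2(2n),\qquad\rho/4\le\gamma\le\rho\sqrt n.\tag{7.4}$$

For $\gamma\ge3\rho$, this follows from Lemma 10 and $\mathfrak R_{2n}\le\mathfrak R_n$. For smaller $\gamma$, choose one element from each occupied cube of a grid of side $\gamma$. There are at most $(8\sqrt n+1)^{2n}$ cubes.

**Lemma 11.** *Let $Y$ be a sum of independent centered variables bounded in absolute value by $2G$. Then $\Pr\{Y\ge-2G\}\ge1/16$.*

*Proof.* Let $v=\mathbb EY^2$. If $v\le4G^2$, Cantelli's inequality gives probability at least $1/2$. Otherwise, $\mathbb EY^4\le3v^2+4G^2v\le4v^2$. Hölder's inequality then gives $\mathbb E|Y|\ge\sqrt v/2$, so $\mathbb EY_+\ge\sqrt v/4$. Finally, $\Pr\{Y>0\}\ge(\mathbb EY_+)^2/v\ge1/16$. □

Let $\sigma_1,\ldots,\sigma_n$ be independent Rademacher variables, and set $\sigma_{n+i}=-\sigma_i$. For a partition $\Pi$ of $[2n]$ and $t\in[-1,1]^{2n}$, define

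$$\chi(\Pi,t)=\sum_{Q\in\Pi}\frac1{|Q|}\Big(\sum_{i\in Q}\sigma_it_i\Big)^2.$$

**Lemma 12.** *For fixed $\Pi$, $t$ and $x>0$, we have $\Pr\{\chi(\Pi,t)>8(|\Pi|+x)\}\le e^{-x}$.*

*Proof.* For $\mathbf c\in\mathbb R^{2n}$, we have $\mathbb Ee^{\langle\mathbf c,\boldsymbol\sigma\rangle}\le\exp(\frac12\sum_{i\le n}(c_i-c_{n+i})^2)\le e^{\|\mathbf c\|_2^2}$. With independent standard Gaussian variables $\zeta_Q$, it follows that

$$\mathbb Ee^{\chi/8}=\mathbb E\exp\Big(\sum_Q\frac{\zeta_Q}{2\sqrt{|Q|}}\sum_{i\in Q}\sigma_it_i\Big)\le\mathbb E\exp\Big(\frac14\sum_Q\zeta_Q^2\Big)=2^{|\Pi|/2}.$$

Markov's inequality finishes the proof. □

*Proof of Theorem 2.* Set $K=\lceil\log_{16}n\rceil$ and $\Lambda=C_1(\log^2(2n)+\log(1/\delta))\ge1$, where $C_1$ is a large universal constant.

**Step 1: symmetrization.** Draw $\mathbf z_1,\ldots,\mathbf z_{2n}$ independently from $\mathbb P$. Let $O=\{i:\sigma_i=-1\}$, and let $S$ consist of the points indexed by $O$. The other points form an independent sample. For $\mathbf w\in\mathcal W$ and $\|\mathbf v\|_2\le1$, write

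$$u_i=y_i\Psi(\mathbf w;\mathbf x_i),\qquad s_i=y_i\langle\nabla\Psi(\mathbf w;\mathbf x_i),\mathbf v\rangle,\qquad\Omega_{\mathbf w}=\Omega(\mu_{S,\mathbf w};\epsilon,\eta).$$

We will show that, conditionally on the $2n$ points, with probability at least $1-\delta/16$,

$$\frac1n\sum_{i=1}^{2n}\sigma_i\phi(u_i)s_i\le C_2(K+1)\Lambda\Omega_{\mathbf w}\quad\text{for all }\mathbf w,\mathbf v,\tag{7.5}$$

where $C_2$ is universal.

To see that this suffices, suppose that $S$ admits a pair $(\mathbf w,\mathbf v)$ with

$$\langle\nabla F(\mathbf w)-\nabla F_S(\mathbf w),\mathbf v\rangle>C_2(K+1)\Lambda\Omega_{\mathbf w}+2G/n.$$

By Lemma 11 applied to the second sample, Eq. (7.5) fails with conditional probability at least $1/16$. Such samples $S$ therefore have probability at most $\delta$. Lemma 8(c) gives $2G/n\le8\Omega_{\mathbf w}$, and the theorem follows.

**Step 2: partitions.** Fix the $2n$ points. Let $\epsilon_k=4^{-k}\sqrt n\,\epsilon$ and $\eta_k=4^{-k}\sqrt n\,\eta$. Then $\epsilon_0\ge b$, $\eta_0\ge1$, $\epsilon_K\in(\epsilon/4,\epsilon]$ and $\eta_K\in(\eta/4,\eta]$.

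For each $k\in[K]$, Eq. (7.4) provides covers of the possible vectors $u$ and $s$, with radii $\epsilon_k$ and $\eta_k$ and log-cardinalities $O(16^k\log^2(2n))$. These covers do not depend on $\boldsymbol\sigma$. Let $u^k$ and $s^k\in[-1,1]^{2n}$ be the approximations of $u$ and $s$ in them, and set $s^0=0$.

Let $\Pi_0=\{[2n]\}$. Obtain $\Pi_k$ by splitting each cell of $\Pi_{k-1}$ according to the value of $\lfloor u_i^k/\epsilon_k\rfloor$. For all $0\le k\le K$,

$$|u_i-u_j|\le3\epsilon_k\quad\text{if }i,j\text{ lie in the same cell of }\Pi_k.\tag{7.6}$$

Within a cell of $\Pi_{k-1}$, the entries of $u^k$ differ by at most $3\epsilon_{k-1}+2\epsilon_k=14\epsilon_k$. Each cell thus has at most $15$ children, and $|\Pi_k|\le16^k$.

Consider the three weight vectors

$$t\in\Big\{\mathbf 1,\ s^k,\ \frac{s^k-s^{k-1}}{5\eta_k}\Big\}\subseteq[-1,1]^{2n}.$$

The pairs $(\Pi_k,t)$ are determined by $u^1,\ldots,u^k,s^{k-1},s^k$. As $(\mathbf w,\mathbf v)$ varies, there are at most $\exp(O(16^k\log^2(2n)))$ such pairs. Apply Lemma 12 and a union bound, allowing failure probability $2^{-k}\delta/16$ at level $k$. With probability at least $1-\delta/16$,

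$$\chi(\Pi_k,t)\le16^k\Lambda\quad\text{for all }k\in[K]\text{ and all these pairs}.\tag{7.7}$$

From now on, we fix signs satisfying Eq. (7.7) and a pair $(\mathbf w,\mathbf v)$.

**Step 3: representatives.** Let $(\lambda,h)$ and $(\tilde\lambda,\tilde h)$ be minimizers in Lemma 8 for $\mu_{S,\mathbf w}$. For $i\in O$, set $H_i=h(u_i)+\tilde h(u_i)$, and let $\bar H=\sum_{i\in O}H_i$. Then

$$\bar H+\lambda n\epsilon^2+\tilde\lambda n\eta^2=n\Omega_{\mathbf w}.\tag{7.8}$$

Call a cell $Q$ *balanced* if $|Q\cap O|\ge|Q|/4$. Call it *live* if it and all its ancestors are balanced. The root is live. The *representative* of a live cell is the smallest index minimizing $H$ on $Q\cap O$.

For $i\in[2n]$, let $\pi_k(i)$ be the representative of the deepest live cell of level at most $k$ that contains $i$. The map $\pi_k$ is constant on the cells of $\Pi_k$. We claim that

$$\sum_{i=1}^{2n}H_{\pi_k(i)}\le4\bar H.\tag{7.9}$$

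Indeed, fix $x\ge0$. Every $i$ with $H_{\pi_k(i)}>x$ belongs to a live cell $Q$ such that $H>x$ throughout $Q\cap O$. The maximal cells of this kind are disjoint and balanced. Hence

$$|\{i:H_{\pi_k(i)}>x\}|\le4\,|\{j\in O:H_j>x\}|.$$

Integrating over $x$ proves Eq. (7.9).

**Step 4: chaining.** Put $\phi_i^k=\phi(u_{\pi_k(i)})$. Since $s^0=0$,

$$\phi(u_i)s_i=\sum_{k=1}^K\Big[(\phi_i^k-\phi_i^{k-1})s_i^k+\phi_i^{k-1}(s_i^k-s_i^{k-1})\Big]+\phi_i^K(s_i-s_i^K)+(\phi(u_i)-\phi_i^K)s_i.$$

We bound the four types of terms in turn.

For the first type, let $\theta_Q=|Q|^{-1}|\sum_{i\in Q}\sigma_is_i^k|\in[0,1]$ for $Q\in\Pi_k$. Either $\pi_k(i)=\pi_{k-1}(i)$, or both indices lie in one cell of $\Pi_{k-1}$. By Eq. (7.6), their margins differ by at most $12\epsilon_k$. Apply Eq. (7.1) with $\theta_Q$ on each cell, and then Eqs. (7.7) and (7.9). This gives

$$\sum_i\sigma_i(\phi_i^k-\phi_i^{k-1})s_i^k\le8\bar H+144\lambda\epsilon_k^2\sum_Q|Q|\theta_Q^2\le8\bar H+144\Lambda\lambda n\epsilon^2.$$

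For the second type, use Eq. (7.2) with $\theta_Q=(2|Q|)^{-1}|\sum_{i\in Q}\sigma_i(s_i^k-s_i^{k-1})|\in[0,1]$. In the same way,

$$\sum_i\sigma_i\phi_i^{k-1}(s_i^k-s_i^{k-1})\le8\bar H+2\tilde\lambda\sum_Q|Q|\theta_Q^2\le8\bar H+13\Lambda\tilde\lambda n\eta^2.$$

For the third type, use Eq. (7.2) with $\theta=|s_i-s_i^K|/2\le\min\{1,\eta/2\}$ to get

$$\sum_i|\phi_i^K(s_i-s_i^K)|\le8\bar H+\tilde\lambda n\eta^2.$$

For the last type, use Eq. (7.1) with $\theta=1$, $a=u_{\pi_K(i)}$ and $a'=u_i$. This does not involve $h(u_i)$, and yields

$$\sum_i|\phi(u_i)-\phi_i^K|\le4\bar H+\lambda\sum_i(u_i-u_{\pi_K(i)})^2.$$

If the level-$K$ cell of $i$ is live, its term in the last sum is at most $9\epsilon^2$. Otherwise, let $k\ge1$ be the first level at which its cell is unbalanced. Then $i$ and $\pi_K(i)$ share a cell of $\Pi_{k-1}$, so the term is at most $144\epsilon_k^2$.

An unbalanced cell satisfies $\sum_{i\in Q}\sigma_i>|Q|/2$. The unbalanced cells of $\Pi_k$ therefore contain at most $4\chi(\Pi_k,\mathbf 1)\le4\cdot16^k\Lambda$ indices. Thus

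$$\sum_i(u_i-u_{\pi_K(i)})^2\le(18+576K\Lambda)\,n\epsilon^2.$$

Adding these estimates and using Eq. (7.8) proves Eq. (7.5). □

### 7.4 Proof of Theorem 4

The following lemma is our tool for estimating $\omega$. Its first condition is a version of the pointwise gradient inequality of Hajłasz [6]. A special case appears in [8, Eq. (7.6)].

**Lemma 13.** *Let $T$ be the support of $\mu$. Suppose that $g:T\to[0,\infty)$ and $\lambda\ge0$ satisfy*

$$|\phi(a)-\phi(a')|\le(|a-a'|+\epsilon)\max\{g(a),g(a')\}\qquad(a,a'\in T),$$

$$|\phi(a)-\phi(a')|\le(|a-a'|+\epsilon)g(a)+\lambda(a-a')^2\qquad(a\in T,\ a'\in I).$$

*Then $\omega(\mu,\epsilon)\le4\epsilon\|g\|_{L_2(\mu)}+2\lambda\epsilon^2$.*

*Proof.* Take a plan with cost at most $\epsilon^2$. Almost surely $A\in T$, and $A'\in T$ whenever $\Theta<1$. Set $\bar g=\max\{g(A),g(A')\}$ if $\Theta\le1/2$, and $\bar g=g(A)$ otherwise. Definition 3 gives $\mathbb E\bar g^2\le4\int g^2d\mu$. In both cases,

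$$\Theta|\phi(A)-\phi(A')|\le(\Theta|A-A'|+\epsilon)\bar g+2\lambda\Theta^2(A-A')^2.$$

Take expectations and apply the Cauchy–Schwarz inequality. □

*Proof of Theorem 4.* Assume (i), and let $|a-a'|\le t\le1/2$. Set $n=\lfloor(5b/t)^2\rfloor$, $\epsilon=5b/\sqrt n\in[t,2t]$ and $\eta=1/\sqrt n\le\epsilon$. The plan $(a,a',1)$ shows that $\omega(\delta_a,\epsilon)\ge|\phi(a)-\phi(a')|$. If $\mu_{\mathbf w}=\delta_a$, then $L_S(\mathbf w)=\phi(a)^2$ almost surely. Theorem 1(c) therefore gives

$$c\,|\phi(a)-\phi(a')|\le4C\log^k(2n)\,t\,(|\phi(a)|+2t).$$

Since $b$ is fixed, this implies (ii).

For the converse, let $\beta=\max\{1,\beta(\epsilon)\}$. We claim that

$$\omega(\mu,\epsilon)\lesssim\beta\epsilon\sqrt{L(\mu)}+(1+G)\beta^2\epsilon^2.\tag{7.10}$$

If $\beta\epsilon\ge1$, this follows from $\omega\le2G$. Otherwise, set $\psi=|\phi|+\epsilon$. A step of length at most $\epsilon$ from $a$ changes $\phi$ by at most $\beta\epsilon\psi(a)$, and multiplies $\psi$ by at most $1+\beta\epsilon$.

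If $|a-a'|\le1/\beta$, we can reach $a'$ in $N\le|a-a'|/\epsilon+1$ steps, and $N\beta\epsilon\le2$. Hence

$$|\phi(a)-\phi(a')|\le e^2N\beta\epsilon\,\psi(a)\le8\beta(|a-a'|+\epsilon)\psi(a).$$

If $|a-a'|>1/\beta$, the same difference is at most $2\beta|a-a'|\max\{\psi(a),\psi(a')\}$, and also at most $2G\beta^2(a-a')^2$. Lemma 13 with $g=8\beta\psi$ and $\lambda=2G\beta^2$ proves Eq. (7.10).

Now assume (ii). If $\epsilon\le1/2$, then $\beta=O(\log^k(2n))$, because $\epsilon\ge1/\sqrt n$. If $\epsilon>1/2$, then $\omega\le2G\le8G\epsilon^2$. In either case, Theorem 2 and Eqs. (4.1) and (7.10) give (i). □

## 8 Conclusions

For margin losses and models with bounded outputs and gradients, we identified the smallest worst-case width of a uniform gradient bound at each finitely supported margin distribution. The result is sharp up to $O(\log^3n)$ at constant confidence. It shows when localization by squared derivatives is valid and how much can be gained by using all training margins. We have not optimized the logarithmic factors or the dependence on $\delta$. Our lower bounds also leave room for smaller bounds on particular input distributions, obtained from information beyond the margins.

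## Appendix

## A Proofs on Specific Losses

Below, *moving* mass refers to a plan with $\Theta\equiv1$, in which mass that is not moved has $A'=A$.

*Proof of Proposition 5.* Suppose that $|\phi(a)-\phi(a')|\le|a-a'|^p$ with $0<p\le1$. Since $\Theta\le\Theta^p$, Jensen's inequality gives $\omega\le\epsilon^p$. For the square loss, equality with $p=1$ is attained by moving every point a distance $\epsilon$ within $I$. For $\phi(a)=-(1-a)_+^p$ with $p\le1$, it is attained by moving $\delta_1$ to $1-\epsilon$.

Now let $p>1$ and $q(a)=(1-a)_+$. Let $C$ denote constants depending on $p$ and $b$. With $t=|a-a'|$,

$$|\phi(a)-\phi(a')|\le p\max\{q(a),q(a')\}^{p-1}t\le C\big(q(a)^{p-1}t+t^p\big).$$

Also $t^p\le\epsilon^p+C\epsilon^{\min\{p,2\}-2}t^2$. Lemma 13 thus applies with $g=C(q^{p-1}+\epsilon^{p-1})$ and $\lambda=C\epsilon^{\min\{p,2\}-2}$. The upper bound follows from $\|q^{p-1}\|_{L_2(\mu)}\le L(\mu)^{(p-1)/(2p)}$.

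For the lower bound, take $\mu=\delta_a$ with $a=1-r^{1/(2p)}$. Moving all mass to $a-\epsilon$ gains at least $\max\{\epsilon r^{(p-1)/(2p)},\epsilon^p\}$. Moving mass $\epsilon^2$ to $a-1$ gains at least $\epsilon^2$. □

*Proof of Proposition 6.* Here $\phi(a)=-1/(1+e^a)$. If $t\le1$, then $|\phi(M)-\phi(M-t)|\le e^{1-M}|t|$. If $t>1$, this difference is at most $\min\{1,e^{t-M}\}\le2t^2/M^2$. Since $\phi(-a)=-1-\phi(a)$, we obtain

$$|\phi(a)-\phi(a')|\le e^{1-M}|a-a'|+2(a-a')^2/M^2,\qquad a=\pm M,\ a'\in I.$$

This proves the claim about plans with $\Theta\equiv1$. For general plans, apply Lemma 13 with $g(M)=e^{1-M}$, $g(-M)=e^{1-M}+1/M$ and $\lambda=2/M^2$.

For the lower bound, moving all mass a distance $\epsilon$ towards zero gains at least $\epsilon e^{-M}/4$. Moving mass $\epsilon^2/M^2$ to zero gains at least $\epsilon^2/(5M^2)$. This also accounts for the middle term if $\sqrt{8\rho}\le\epsilon/M$.

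Otherwise, set $\theta=\epsilon/(M\sqrt{8\rho})<1$. Use the triple $(-M,M,\theta)$ with probability $2\rho/(1+\theta)$, and $(M,M,0)$ with the remaining probability. This is a swap plan for $\mu$. Its cost is at most $8\rho\theta^2M^2=\epsilon^2$, and its gain is at least $0.4\rho\theta\ge\epsilon\sqrt\rho/(8M)$. □

*Proof of Proposition 7.* Let $M=\varrho R$. On $[M/2,R]$, the function $\phi$ is Lipschitz with constant $g=\alpha(\alpha+1)(M/2)^{-\alpha-2}$. For $a\ge M$ and $a'<M/2$, we have $|\phi(a)-\phi(a')|\le\alpha\le4\alpha(a-a')^2/M^2$. Lemma 13 gives

$$\omega(\mu,R/\sqrt n)\le\frac{4Rg}{\sqrt n}+\frac{8\alpha}{\varrho^2n}.$$

Finally, Eq. (4.1) gives $\kappa(\mu,1/\sqrt n)\le\alpha M^{-\alpha-1}/\sqrt n$. □
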